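# A coding theorem for cooperative communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of cooperative communication explain how a teacher and a learner understand each other without an agreed code, using knowledge that they only approximately share. How well any such pair can do has been unknown. We prove a coding theorem for this problem. The agents hold two random matrices relating $m$ data to $n$ hypotheses, whose pairs of entries are i.i.d., finite-valued and have maximal correlation $\rho$. They may use any plans that ignore the names of data and hypotheses. The capacity is then $\rho^6\log m$ nats per example, and we determine the optimal Cooperative Index to within a factor $n^{o(1)}$ at every rate. Optimal plans select examples by family resemblance. They can succeed with probability tending to one where Sinkhorn plans stay within a constant factor of chance. The converse is a hypercontractive inequality in which symmetry improves the usual constant to $\rho^3$.

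## 1 Introduction

People convey ideas to partners with whom they have agreed no code and whose knowledge differs from their own. Models of pedagogy and pragmatics attribute this ability to reasoning about common ground (Shafto et al., 2014; Goodman and Frank, 2016; Yang et al., 2018). Wang et al. (2020) unified these models as entropy regularized optimal transport (EOT). They proved that the resulting plans vary continuously with the common ground, and they simulated large random matrices on which the agents disagree in a fixed fraction of entries. Hao et al. (2023) extended the theory to a range of partially shared knowledge.

This work leaves open the question that Shannon's theory answers for agreed codes: how much can be communicated by any method, and which method attains the limit? Continuity does not settle it, because disagreement need not vanish as the problem grows.

We answer the question for random matrices with independent finite-valued entries. Section 2 poses the coding problem and shows that EOT plans perform near chance on it. Section 3 gives the capacity, the exact exponent of the optimal success probability, and explicit plans attaining both. Section 4 evaluates the formulas for binary consistency matrices. All proofs are in the Supplementary Text.

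## 2 Cooperative communication as a coding problem

### 2.1 Background on maximal correlation

Let $\mu$ be a distribution on a finite set $\mathcal X\times\mathcal Y$, with positive marginals $\mu_X,\mu_Y$. Its **maximal correlation** is
$$\rho=\max_{\xi,\eta}\ \mathbb E_\mu[\xi(x)\eta(y)],\tag{1}$$
where $\xi,\eta$ have mean $0$ and variance $1$. For binary variables it is the absolute value of the usual correlation. We assume $0<\rho<1$ and fix maximizers $\xi,\eta$.

### 2.2 Cooperative communication without conventions

**Framework.** Let $\mathcal D=\{1,\dots,m\}$ be the data and $\mathcal H=\{1,\dots,n\}$ the hypotheses. The teacher's version of the common ground is an $m\times n$ matrix $X$, and the learner's is $Y$. The pairs $(X_{dh},Y_{dh})$ are independent with law $\mu$.

The teacher receives a uniformly random hypothesis $h$ and shows $k$ examples $\mathbf d\in\mathcal D^k$ with probability $T(\mathbf d\mid h,X)$. The learner then infers $h$ with probability $L(h\mid\mathbf d,Y)$. The **Cooperative Index** (Yang et al., 2018), averaged over the matrices, is the probability of success:
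$$\mathrm{CI}(T,L)=\frac1n\sum_{h,\mathbf d}\mathbb E\big[T(\mathbf d\mid h,X)\,L(h\mid\mathbf d,Y)\big].$$
We fix $\mu$ and $k$, and let $n\to\infty$ with $\log m/\log n\to a\in(0,\infty)$. Put $\tau=ka$, so that there are $n^{\tau+o(1)}$ possible messages.

Agents who shared a numbering of the items could ignore their matrices and write $h$ in base $m$. The next definition excludes such agreements.

**Definition 1.** A teaching plan is **convention-free** if
$$T(\sigma\mathbf d\mid\sigma'h,(\sigma,\sigma')x)=T(\mathbf d\mid h,x)$$
for all permutations $\sigma$ of $\mathcal D$ and $\sigma'$ of $\mathcal H$, which act on $x$ by moving its rows and columns. The same condition defines convention-free learning plans. We write $\mathrm{CI}^*_k$ for the largest Cooperative Index of a convention-free pair.

The plans may depend on $\mu$, use the whole matrix and compute without limit. Constraining only one agent gives the same optimum, since the other's plan can then be averaged over permutations without changing CI. Thus $\mathrm{CI}^*_k$ is also the optimum for unrestricted agents who list the items in independent private orders and communicate by pointing.

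### 2.3 Existing theories of cooperative communication

With uniform priors and uniform tie-breaking, the models unified by Wang et al. (2020) are convention-free. Their EOT learner applies Sinkhorn scaling, that is, alternating row and column normalization, to the entrywise power $Y^{[\lambda]}$.

**Proposition 2.** *Let $\mathcal Y\subset[0,\infty)$ and $k=1$. Let $L$ be the row normalization of the matrix obtained from $Y^{[\lambda]}$ after any number of Sinkhorn steps with uniform marginals, or in the limit. Then $\mathrm{CI}(T,L)=O(1/n)$, uniformly in $\lambda>0$, the number of steps and $T$.*

Invariance under relabeling is also the standard way to forbid conventions in coordination games (Crawford and Haller, 1990; Hu et al., 2020; Treutlein et al., 2021). Anwar et al. (2024) give the players noisy copies of the game, and Ma et al. (2023) observe trained agents coordinating through similarity. We know of no capacity result in these settings.

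### 2.4 Connections to information theory

The closest mathematical results concern agents whose observations have shared indices. For symmetric bits of correlation $\theta$, agreement on a random string has exponent $(1-\theta)/(1+\theta)$ (Bogdanov and Mossel, 2011). Pointing to the largest of many Gaussian variables is an optimal way to estimate their correlation (Hadar and Shayevitz, 2019; Hadar et al., 2019), and our plans borrow this device. Compression with mismatched priors (Juba et al., 2011) also assumes shared names.

For general $\mu$, agreement with shared indices is governed by the hypercontractivity constants of Ahlswede and Gács (1976), which $\rho$ does not determine (Anantharam et al., 2013). Our answer depends on $\rho$ alone.

Our converse uses the entropic form of hypercontractivity (Carlen and Cordero-Erausquin, 2009). The principle that symmetric or spread-out functions obey stronger inequalities appears in Bourgain and Kalai (1997) and Keevash et al. (2024). Our scores are centered subgraph counts, whose Gaussian behavior is classical (Janson, 1994). Subgraph counts are also used in graph matching (Barak et al., 2019), where one observer sees both matrices.

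## 3 Analyzing the limits of cooperative communication

### 3.1 The capacity of cooperative communication

For $0<\theta<1$ define
$$\mathcal E_\theta(\tau)=\begin{cases}1-\tau,&\tau\le\theta^2,\\[2pt] \dfrac{(1-\theta\sqrt\tau)^2}{1-\theta^2},&\theta^2\le\tau\le\theta^{-2},\\[6pt] 0,&\tau\ge\theta^{-2}.\end{cases}$$

**Theorem 3.** *For every $\mu$, $k$ and $a$ as above,*
$$\mathrm{CI}^*_k=n^{-\mathcal E_\theta(\tau)+o(1)},\qquad\theta=\rho^3.$$
*If $\tau\rho^6>1$, then $\mathrm{CI}^*_k\to1$.*

**Corollary 4.** *Fix $\delta>0$. If $\log n\le(1-\delta)k\rho^6\log m$, some convention-free pair succeeds with probability tending to one. If $\log n\ge(1+\delta)k\rho^6\log m$, every convention-free pair succeeds with probability at most $n^{-\Omega(1)}$.*

In this sense an example carries $\rho^6\log m$ nats. For square matrices and one example, the optimal Cooperative Index is $n^{-(1-\rho^3)/(1+\rho^3)+o(1)}$.

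### 3.2 Resemblance plans are optimal

Write $\xi_{dh}=\xi(X_{dh})$ and $\eta_{dh}=\eta(Y_{dh})$. Define the teacher's score by
$$U_{dh}=\frac1{\sqrt{2mn\log n}}\sum_{d'\ne d}\Big(\sum_{h'\ne h}\xi_{dh'}\xi_{d'h'}\Big)\xi_{d'h},\tag{2}$$
and the learner's score $V_{dh}$ by the same formula with $\eta$. The inner sum measures the similarity of $d$ and $d'$. For binary matrices, $U_{dh}$ is therefore large when $d$ resembles the other data that fit $h$ and differs from those that do not. This is a form of family resemblance (Rosch and Mervis, 1975).

The teacher can also be kept truthful. Fix any nonempty $\mathcal X_+\subseteq\mathcal X$, and call $d$ *consistent* with $h$ if $X_{dh}\in\mathcal X_+$.

**Definition 5.** Under the **resemblance plans**, the teacher shows the $k$ consistent data with the largest $U_{dh}$, and the learner infers the $h$ maximizing $\sum_iV_{d_ih}$. Ties and the order of presentation are resolved uniformly at random. If fewer than $k$ data are consistent, the teacher shows random data.

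**Proposition 6.** *The resemblance plans are convention-free and have $\mathrm{CI}\ge n^{-\mathcal E_\theta(\tau)+o(1)}$, where $\theta=\rho^3$. If $\tau\rho^6>1$, their CI tends to $1$.*

For $k=1$ these are one-step greedy plans for the costs $-U$ and $-V$. When $a>\rho^{-6}$, changing the cost thus takes the agents from $O(1/n)$ to near certainty. By Proposition 2, no depth of Sinkhorn scaling does so.

### 3.3 Violations of common ground act three times

The main work is to show that no plan does better.

**Theorem 7.** *If $\alpha,\beta\in(0,1)$ and $(1-\alpha)(1-\beta)>\rho^6\alpha\beta$, then*
$$\mathrm{CI}^*_k\le m^{k(1-\alpha)}\,n^{-\beta+o(1)}.$$

The proof divides the matrix into the rows of the examples, the column of the hypothesis, and the remaining context. Without names, the rows and the column can be matched with each other only through the context. Information must therefore cross all three blocks, and the agents disagree on each. Symmetry also prevents information from concentrating in individual entries. This is why each crossing costs exactly a factor $\rho$, whatever the law $\mu$.

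### 3.4 Entries of unbounded precision

If one entry can carry on the order of $\log n$ nats, the agents can bypass the context. So finiteness of the alphabets cannot simply be dropped.

**Proposition 8.** *Suppose instead that $\log X_{dh}$ and $\log Y_{dh}$ are jointly standard Gaussian with correlation $\rho\in(0,1)$. Then $\mathrm{CI}^*_k=n^{-\mathcal E_\rho(\tau)+o(1)}$. This exponent is attained when the teacher shows the $k$ data with the largest $X_{dh}$ and the learner maximizes $\prod_iY_{d_ih}$.*

## 4 Examples

Let $m=n$, and let the entries of $X$ be uniform on $\{0,1\}$. Wang et al. (2020) perturb a matrix by increasing a fraction $r$ of its entries. The binary analogue sets each entry to $1$ with probability $r$, which gives $\rho^2=(1-r)/(1+r)$. Flipping each entry with probability $r$ gives $\rho=1-2r$. The table evaluates Theorem 3. Its values are asymptotic and do not come from simulation.

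| Perturbation | $\rho^6$ | Optimal CI, one example | Fewest examples for $\mathrm{CI}\to1$ |
|---|---|---|---|
| Increase, $r=0.03$ | 0.835 | $n^{-0.045}$ | 2 |
| Increase, $r=0.3$ | 0.156 | $n^{-0.434}$ | 7 |
| Flip, $r=0.03$ | 0.690 | $n^{-0.093}$ | 2 |
| Flip, $r=0.1$ | 0.262 | $n^{-0.323}$ | 4 |

## 5 Conclusions

In this model, agents with no conventions and a fixed amount of disagreement can communicate reliably using a bounded number of examples. They retain exactly a fraction $\rho^6$ of the rate available with an agreed code, and resemblance attains that rate. We have not treated structured or increasingly sparse matrices, a growing number of examples, or dialogue in which the learner replies.

## Broader Impact

The results are theoretical. They provide a benchmark for systems that must coordinate with unfamiliar partners. Whether people use resemblance in this way is an empirical question that we do not test.

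# Supplementary Text

## A Standard facts

Logarithms are natural, and $(m)_j=m(m-1)\cdots(m-j+1)$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Besides Hoeffding's lemma and inequality, we use the following.

**(F1) Entropy inequality.** $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$.

**(F2) Hypercontractivity of resampling** (O'Donnell, 2014, Ch. 10). Fix a finite probability space and $\kappa>0$. Let $\mathsf N_\kappa$ act on functions on a power of this space by resampling each coordinate with probability $\kappa$. There is $\gamma>0$, independent of the power, such that $\|\mathsf N_\kappa1_{\mathcal A}\|_2^2\le\Pr(\mathcal A)^{1+\gamma}$ for every event $\mathcal A$.

**(F3) Efron–Stein decomposition** (Mossel, 2010, §2). A function of independent coordinates is an orthogonal sum $f=\sum_Ef^E$. Here $f^E$ depends only on the coordinates in $E$ and has mean zero in each of them. If $(X,Y)$ has i.i.d. coordinates of law $\mu$, then $\mathbb Ef^E(X)g^{E'}(Y)=0$ for $E\ne E'$, and $|\mathbb Ef^E(X)g^E(Y)|\le\rho^{|E|}\|f^E\|_2\|g^E\|_2$.

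**(F4) Chebyshev's extremal inequality** (Rivlin, 1974). A real polynomial $p$ of degree at most $N$ satisfies
$$|p(0)|\le\Big(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^N\max_{[\varepsilon,1]}|p|\qquad(0<\varepsilon<1).$$

**(F5) Moderate deviations.** Let $S_n$ be a sum of independent centered vectors of fixed dimension, uniformly bounded by $o(1/\log n)$. Suppose that $2\log n\cdot\mathrm{Cov}(S_n)\to\Sigma\succ0$. Then $S_n$ satisfies the large deviation principle (LDP) with speed $\log n$ and rate $x^\top\Sigma^{-1}x$. Indeed, Taylor expansion gives $\log\mathbb En^{\langle t,S_n\rangle}/\log n\to t^\top\Sigma t/4$, and the Gärtner–Ellis theorem applies (Dembo and Zeitouni, 1998, §2.3).

**(F6) Scalability** (Rothblum and Schneider, 1989). Suppose every nonempty zero block $D_0\times H_0$ of a nonnegative $m\times n$ matrix has $|D_0|/m+|H_0|/n<1$. Then positive row and column factors scale it to uniform marginals.

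**(F7) Gaussian hypercontractivity** (Nelson, 1973). For standard Gaussian vectors with coordinatewise correlation $\rho$, we have $\mathbb Efg\le\|f\|_{1/\alpha}\|g\|_{1/\beta}$ whenever $\alpha,\beta\in(0,1)$ and $(1-\alpha)(1-\beta)\ge\rho^2\alpha\beta$.

## B Proof of Proposition 6

The scores commute with permutations, so the plans are convention-free. Put $\theta=\rho^3$ and
$$J(u,v)=\frac{u^2-2\theta uv+v^2}{1-\theta^2}=u^2+\frac{(v-\theta u)^2}{1-\theta^2}.$$
Note that $J(u,v)\ge\max(u^2,v^2)$.

**Lemma B.1.** *Fix finite sets $D_0$ of rows and $H_0$ of columns. The vector $(U_{dh},V_{dh})_{D_0\times H_0}$ satisfies the LDP with speed $\log n$ and rate $\sum J(u_{dh},v_{dh})$. The same holds conditionally on the entries in $D_0\times H_0$.*

*Proof.* Condition on those entries. Consider the terms of (2) with $d'\in D_0$ or $h'\in H_0$. Apart from $O(1)$ terms, they form $O(1)$ sums of at most $\max(m,n)$ independent bounded centered variables. By Hoeffding's inequality, their normalized contribution exceeds any fixed constant with negligible probability. We may therefore delete them, and likewise for $V$.

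Now condition on all rows in $D_0$ and all columns in $H_0$. Outside a negligible event, the empirical second moments among these rows, and among these columns, are within $o(1)$ of their expectations. The remaining terms are independent over $(d',h')$, centered, and of size $O((mn\log n)^{-1/2})$. Moreover,
$$2\log n\cdot\mathrm{Cov}(U_{dh},V_{\tilde d\tilde h})=\rho\Big(\frac1n\sum_{h'\notin H_0}\xi_{dh'}\eta_{\tilde dh'}\Big)\Big(\frac1m\sum_{d'\notin D_0}\xi_{d'h}\eta_{d'\tilde h}\Big)\to\rho^3\,1_{\{d=\tilde d,\,h=\tilde h\}}.$$
For two $U$'s or two $V$'s the same limit holds with $1$ in place of $\rho^3$. So (F5) applies along every sequence of such conditionings, which proves the lemma. ∎

By symmetry we may take the target hypothesis to be $h=1$.

**The exponent.** Fix $u>\sqrt a$ and $v>1/\sqrt k$, and let $J^*$ be the minimum of $J$ on $[u,\infty)\times[v,\infty)$. For a set $D_0$ of $k$ data, let $\mathcal F$ be the event that every $d\in D_0$ is consistent and has $U_{d1}>u$ and $V_{d1}>v$. By Lemma B.1, $\Pr(\mathcal F)=n^{-kJ^*+o(1)}$. For $d\notin D_0$ and $h\neq1$, the lemma also gives
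$$\Pr(\mathcal F,\ U_{d1}\ge u)\le n^{-kJ^*-u^2+o(1)},\qquad\Pr\Big(\mathcal F,\ \sum_{d'\in D_0}V_{d'h}\ge kv\Big)\le n^{-kJ^*-kv^2+o(1)}.$$
Since $u^2>a$ and $kv^2>1$, these probabilities sum over $d$ and $h$ to $o(\Pr(\mathcal F))$. On the rest of $\mathcal F$, the teacher shows $D_0$ and the learner is correct. Summing over $D_0$ gives $\mathrm{CI}\ge n^{\tau-kJ^*+o(1)}$.

Let $u\downarrow\sqrt a$ and $v\downarrow1/\sqrt k$. By homogeneity,
$$kJ^*\to\min\{J(x,y):x\ge\sqrt\tau,\ y\ge1\}=\tau+\mathcal E_\theta(\tau).$$
In the three ranges of $\tau$, the minimizers are $(\theta,1)$, $(\sqrt\tau,1)$ and $(\sqrt\tau,\theta\sqrt\tau)$ respectively.

**Reliability when $\tau\theta^2>1$.** Choose $v\in(1/\sqrt k,\theta\sqrt a)$. Then choose $u<\sqrt a$ so close to $\sqrt a$ that $\theta u>v$ and
$$k(a-u^2)<\min\Big\{kv^2-1,\ \frac{k(\theta u-v)^2}{1-\theta^2}\Big\}.$$
Call $d$ *strong* if it is consistent and $U_{d1}\ge u$. Lemma B.1 gives two first-moment bounds.

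- The expected number of $k$-sets of strong data with $\sum V_{d1}\le kv$ is at most $n^{k(a-u^2)-k(\theta u-v)^2/(1-\theta^2)+o(1)}$.
- The expected number of pairs consisting of a $k$-set of strong data and an $h\ne1$ with $\sum V_{dh}\ge kv$ is at most $n^{k(a-u^2)+1-kv^2+o(1)}$.

Both tend to zero. It remains to show that $k$ strong data exist with probability tending to one.

Choose $u'>u$ and $b$ with $u'^2<b<a$. Let $D_1$ be the first $\lfloor n^b\rfloor$ rows. For $d\in D_1$, condition on row $d$ and column $1$. The terms of $U_{d1}$ with $d'\in D_1$ are then at most $n^{1+b}$ independent centered variables, each of size $O((mn)^{-1/2})$. As $b<a$, their sum exceeds $u'-u$ in absolute value with negligible probability. The other terms sum to
$$U'_d=\frac1{\sqrt{2n\log n}}\sum_{h'\ne1}\xi_{dh'}w_{h'},\qquad w_{h'}=\frac1{\sqrt m}\sum_{d'\notin D_1}\xi_{d'h'}\xi_{d'1}.$$
Given column $1$, the $w_{h'}$ are i.i.d. and uniformly sub-Gaussian, with variance tending to $1$ in probability. So with probability tending to one, $\max|w_{h'}|\le\log n$ and $n^{-1}\sum w_{h'}^2=1+o(1)$.

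Given such $w$, the variables $U'_d$ and $X_{d1}$ for $d\in D_1$ are all independent, and (F5) gives $\Pr(U'_d>u')=n^{-u'^2+o(1)}$. The number of consistent $d\in D_1$ with $U'_d>u'$ is thus binomial with mean $n^{b-u'^2+o(1)}\to\infty$. ∎

## C Proof of Theorem 7

Fix $1\le j\le k$. Call rows $1,\dots,j$ and column $1$ the *roots*. Divide the entries into four blocks:

| | column $1$ | other columns |
|---|---|---|
| rows $1,\dots,j$ | $O$ | $R$ |
| other rows | $C$ | $B$ |

Put $\Omega=R\cup B\cup C$. Let $\Gamma$ be the group that permutes the non-root rows and the non-root columns. For $e\in\Omega$ write $Z_e=(X_e,Y_e)$, and let $Z_{-e}$ denote the other entries in $\Omega$.

We prove an entropy inequality for a class of distributions, and then reduce the theorem to it.

**Definition C.1.** Fix $\kappa,K_0>0$. Under $P$, let the finite-valued pairs $(\Lambda_e,Z_e)_{e\in\Omega}$ be i.i.d. with $Z_e\sim\mu$. Assume that the conditional law of $Z_e$ satisfies $w(\cdot\mid\Lambda_e)\ge2\kappa\mu$. A **noisy symmetric tilt** is a law $Q$ such that $dQ/dP$ is a $\Gamma$-invariant function of $\Lambda$ bounded by $n^{K_0}$.

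Under $Q$, the $Z_e$ remain independent given $\Lambda$, with laws $w(\cdot\mid\Lambda_e)$. Events negligible under $P$ are negligible under $Q$. All estimates in C.1–C.3 are uniform over tilts with the given $\kappa$ and $K_0$.

### C.1 Information does not concentrate in single entries

**Lemma C.2.** *For every fixed $\delta>0$,*
$$\mathbb E_Q\,\#\big\{e:\|Q(Z_e\in\cdot\mid Z_{-e})-\mu\|_{\rm TV}>\delta\big\}=O(\sqrt{\log n}).$$

*Proof.* It suffices to fix $A\subseteq\operatorname{supp}\mu$ and bound the expected size of
$$S=S(Z)=\{e:Q(Z_e\in A\mid Z_{-e})>\mu(A)+\delta\}.$$

Under both $P$ and $Q$, generate $Z$ from $\Lambda$ as follows. Draw i.i.d. Bernoulli$(\kappa)$ variables $\omega_e$, independent of $\Lambda$. If $\omega_e=1$, call $e$ *masked* and draw $Z_e$ from $\mu$. Otherwise draw it from $(w(\cdot\mid\Lambda_e)-\kappa\mu)/(1-\kappa)$. Both laws dominate $\kappa\mu$. Under $P$, given $\omega$, $Z$ and the unmasked $\Lambda_e$, the masked $\Lambda_e$ are i.i.d. with their original law.

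Put $\psi_e=w(A\mid\Lambda_e)-\mu(A)$, so that $|\psi_e|\le1$ and $\mathbb E_P\psi_e=0$. Bayes' rule gives
$$\mathbb E_Q[\omega_e\psi_e\mid Z]=\frac{\kappa\,\mu(Z_e)}{Q(Z_e\mid Z_{-e})}\big(Q(Z_e\in A\mid Z_{-e})-\mu(A)\big).$$
For $e\in S$ this is at least $c=\kappa\delta\min_{z\in\operatorname{supp}\mu}\mu(z)$. Hence every subset $S'\subseteq S$ determined by $Z$ satisfies
$$c\,\mathbb E_Q|S'|\le\mathbb E_Q\sum_{e\in S'}\omega_e\psi_e.\tag{3}$$

*Step 1: large sets.* Let $\ell=\lfloor\log^2n\rfloor$. By Hoeffding's inequality given $(Z,\omega)$,
$$P\Big(|S|>\ell,\ \sum_{e\in S}\omega_e\psi_e>c|S|/2\Big)\le e^{-c^2\ell/8}.$$
Apply (3) to the set that equals $S$ when $|S|>\ell$ and is empty otherwise. This gives
$$\tfrac c2\,\mathbb E_Q\big[|S|1_{\{|S|>\ell\}}\big]\le mn\cdot n^{K_0}e^{-c^2\ell/8}=o(1).$$
It remains to treat $S^\circ$, defined as $S$ when $|S|\le\ell$ and as empty otherwise.

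*Step 2: two noisy views select almost disjoint sets.* Let $\pi_e=\Pr(e\in S^\circ\mid\Lambda,\omega)$. This is the same function under $P$ and $Q$, and it does not depend on the masked coordinates of $\Lambda$. We claim that
$$\mathbb E_Q\sum_e\pi_e^2=O(1).\tag{4}$$
Let $Z'$ be a conditionally independent copy of $Z$ given $(\Lambda,\omega)$. The left side of (4) equals $\mathbb E_Q|S^\circ(Z)\cap S^\circ(Z')|$.

The conditional law of each $Z_e$ dominates $\kappa\mu$. So $Z$ can be generated by first drawing an intermediate array and then resampling each entry with probability $\kappa$. Under $P$ the intermediate array has law $\mu^\Omega$. By Jensen's inequality and (F2), for every $\mathcal A$,
$$P(Z\in\mathcal A,\ Z'\in\mathcal A)\le\|\mathsf N_\kappa1_{\mathcal A}\|_2^2\le P(Z\in\mathcal A)^{1+\gamma}.$$

The map $S^\circ$ commutes with $\Gamma$, and $S^\circ(Z)$ meets at most $\ell$ rows. Any given $t$ non-root rows are therefore all met with $P$-probability at most $(\ell/(m-j))^t$. Consequently, $S^\circ(Z)$ and $S^\circ(Z')$ meet $t$ common non-root rows with $P$-probability at most
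$$m^t\big(\ell/(m-j)\big)^{t(1+\gamma)}=n^{-\gamma at+o(1)}.$$
For columns the bound is $n^{-\gamma t+o(1)}$. Choose a constant $t$ so large that both events have $Q$-probability $O(1/n)$. Outside them the intersection has at most $(t+j)(t+1)$ entries, and it never has more than $\ell$. This proves (4).

*Step 3: small sets.* Condition on $\omega$ and the unmasked $\Lambda_e$. For any $\zeta>0$, Hoeffding's lemma gives
$$\mathbb E_P\exp\Big(\zeta\sum_e\pi_e\omega_e\psi_e-\frac{\zeta^2}2\sum_e\pi_e^2\Big)\le1.$$
Since $\mathrm{KL}(Q\|P)\le K_0\log n$, it follows from (3), (F1) and (4) that
$$c\,\mathbb E_Q|S^\circ|\le\mathbb E_Q\sum_e\pi_e\omega_e\psi_e\le\frac{K_0\log n}\zeta+O(\zeta).$$
Take $\zeta=\sqrt{\log n}$. ∎

For collections $A,W$ of the variables $X_e,Y_e$, write
$$\Delta(A\mid W)=\mathbb E_Q\,\mathrm{KL}\big(Q(A\in\cdot\mid W)\,\|\,P(A\in\cdot\mid W)\big).$$
This quantity is nonnegative and obeys the chain rule. By convexity, dropping variables from $W$ cannot increase it, provided the conditional law of $A$ under $P$ is unchanged.

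Call $(\alpha',\beta')\in(0,1)^2$ *admissible* if $(1-\alpha')(1-\beta')>\rho^2\alpha'\beta'$.

**Lemma C.3.** *Let $(\alpha',\beta')$ be admissible, let $E\subseteq\Omega$, and let $W$ consist of variables outside $E$. Then*
$$\Delta(Z_E\mid W)\ge\alpha'\Delta(X_E\mid W)+\beta'\Delta(Y_E\mid W)-O(\sqrt{\log n}).$$

*Proof.* First consider one entry. Admissibility says that the largest eigenvalue $\chi$ of
$$\begin{pmatrix}\alpha'&\rho\sqrt{\alpha'\beta'}\\ \rho\sqrt{\alpha'\beta'}&\beta'\end{pmatrix}$$
is less than $1$. By (1), centered functions $\varphi_1(x),\varphi_2(y)$ satisfy
$$\|\sqrt{\alpha'}\varphi_1+\sqrt{\beta'}\varphi_2\|_2^2\le\chi\,(\|\varphi_1\|_2^2+\|\varphi_2\|_2^2).$$
Taking adjoints, every centered $\varphi\in L^2(\mu)$ satisfies
$$\alpha'\|\mathbb E[\varphi\mid x]\|_2^2+\beta'\|\mathbb E[\varphi\mid y]\|_2^2\le\chi\|\varphi\|_2^2.$$

For $\nu=(1+\varphi)\mu$ we have $\mathrm{KL}(\nu\|\mu)=(\frac12+O(\|\varphi\|_\infty))\|\varphi\|_2^2$ as $\varphi\to0$, and similarly for the marginals. So for some $\delta>0$, the following inequality holds without its last term when $\|\nu-\mu\|_{\rm TV}\le2\delta$. The divergences are bounded, so for a suitable constant $K$ it holds for all $\nu$ on $\operatorname{supp}\mu$:
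$$\mathrm{KL}(\nu\|\mu)\ge\alpha'\mathrm{KL}(\nu_X\|\mu_X)+\beta'\mathrm{KL}(\nu_Y\|\mu_Y)-K\big(\|\nu-\mu\|_{\rm TV}-\delta\big)_+.\tag{5}$$

Order $E$, and apply (5) to the conditional law of $Z_e$ given $W$ and the earlier entries of $Z_E$. Take expectations and sum over $e$. The left side becomes $\Delta(Z_E\mid W)$. By convexity, the two sums of marginal divergences are at least $\Delta(X_E\mid W)$ and $\Delta(Y_E\mid W)$. The penalty $(\|\nu-\mu\|_{\rm TV}-\delta)_+$ is convex in $\nu$, so its expectation can only grow if we condition on all of $Z_{-e}$. By Lemma C.2 the total penalty is $O(\sqrt{\log n})$. ∎

### C.2 The root rows and the root column are almost independent

**Lemma C.4.** *The mutual information under $Q$ satisfies $I_Q(Y_R;X_C)=O(\log\log n)$.*

*Proof.* The block $Y_R$ consists of $n-1$ columns, each taking one of $q=|\mathcal Y|^j$ values. Let $\mathbf n$ be the vector of counts of these values.

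Permuting the non-root columns preserves $Q$ and fixes $X_C$. So given $(\mathbf n,X_C)$, the block $Y_R$ is a uniformly random arrangement. Also, $\mathbf n$ and $X_C$ are independent given $\Lambda$. Therefore
$$I_Q(Y_R;X_C)=I_Q(\mathbf n;X_C)\le H_Q(\mathbf n)-H_Q(\mathbf n\mid\Lambda).$$

Outside a negligible event, every count is within $\sqrt n\log n$ of its mean under $P$. Hence
$$H_Q(\mathbf n)\le(q-1)\log(\sqrt n\log n)+O(1).$$

For a lower bound on $H_Q(\mathbf n\mid\Lambda)$, condition further on the masks from Lemma C.2 and on the columns of $Y_R$ that are not entirely masked. Outside a negligible event, $n'\ge\kappa^jn/2$ columns are entirely masked. Then $\mathbf n$ is a translate of a multinomial vector with $n'$ trials and cell probabilities $\mu_Y^{\otimes j}$. By Stirling's formula its largest atom is $O(n^{-(q-1)/2})$. Thus $H_Q(\mathbf n\mid\Lambda)\ge\frac{q-1}2\log n-O(1)$. ∎

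### C.3 Crossing the three blocks

**Lemma C.5.** *If $\alpha,\beta\in(0,1)$ and $(1-\alpha)(1-\beta)>\rho^6\alpha\beta$, then*
$$\Delta(Z)\ge\alpha\,\Delta(X_R\mid X_B,X_C)+\beta\,\Delta(Y_C\mid Y_R,Y_B)-O(\sqrt{\log n}).$$

*Proof.* Choose $\varrho\in(\rho,1)$ with $(1-\alpha)(1-\beta)>\varrho^6\alpha\beta$. Define $\alpha_1,\beta_1\in(0,1)$ by
$$\frac{1-\alpha_1}{\alpha_1}=\frac{1-\alpha}{\varrho^2\alpha},\qquad\frac{1-\beta_1}{\beta_1}=\frac{1-\beta}{\varrho^2\beta}.$$
The pairs $(\alpha,1-\alpha_1)$, $(\alpha_1,\beta_1)$ and $(1-\beta_1,\beta)$ are all admissible. Put
$$\begin{aligned}u_0&=\Delta(X_R\mid X_B,X_C),&u_1&=\Delta(Y_R\mid X_B,X_C),\\ v_0&=\Delta(Y_C\mid Y_R,Y_B),&v_1&=\Delta(X_C\mid Y_R,Y_B).\end{aligned}$$

Apply the chain rule in the order $(Y_R,X_C)$, $Z_B$, $X_R$, $Y_C$. Drop $Y_B$ from the conditioning in the third term and $X_R$ from the conditioning in the fourth. This gives
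$$\Delta(Z)\ge\Delta(Y_R,X_C)+\Delta(Z_B\mid Y_R,X_C)+\Delta(X_R\mid Y_R,X_B,X_C)+\Delta(Y_C\mid X_C,Y_R,Y_B).\tag{6}$$

Now use Lemma C.3 on $R$, on $C$ and on $B$. Up to errors $O(\sqrt{\log n})$,
$$\begin{aligned}\Delta(X_R\mid Y_R,X_B,X_C)&=\Delta(Z_R\mid X_B,X_C)-u_1\ \ge\ \alpha u_0-\alpha_1u_1,\\ \Delta(Y_C\mid X_C,Y_R,Y_B)&=\Delta(Z_C\mid Y_R,Y_B)-v_1\ \ge\ \beta v_0-\beta_1v_1,\\ \Delta(Z_B\mid Y_R,X_C)&\ge\alpha_1\Delta(X_B\mid Y_R,X_C)+\beta_1\Delta(Y_B\mid Y_R,X_C).\end{aligned}$$

Expanding each of $\Delta(X_B,Y_R\mid X_C)$ and $\Delta(Y_B,X_C\mid Y_R)$ in both orders shows that
$$\Delta(X_B\mid Y_R,X_C)\ge u_1-\Delta(Y_R\mid X_C),\qquad\Delta(Y_B\mid Y_R,X_C)\ge v_1-\Delta(X_C\mid Y_R).$$

Substitute these bounds into (6). The terms in $u_1$ and $v_1$ cancel. As $\alpha_1,\beta_1\le1$, we obtain
$$\Delta(Z)\ge\alpha u_0+\beta v_0+\big[\Delta(Y_R,X_C)-\Delta(Y_R\mid X_C)-\Delta(X_C\mid Y_R)\big]-O(\sqrt{\log n}).$$
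Since $Y_R$ and $X_C$ are independent under $P$, the bracket equals $-I_Q(Y_R;X_C)$. Lemma C.4 finishes the proof. ∎

### C.4 From plans to noisy symmetric tilts

Let $T,L$ be convention-free, and let $\alpha,\beta$ be as in Theorem 7. All bounds below are uniform in $T$ and $L$.

**Reduction to one message.** Group the tuples $\mathbf d$ by their pattern of equal coordinates. There are $O(1)$ patterns. For a pattern with $j$ distinct values, take a representative $\mathbf d$ with values $1,\dots,j$, and put
$$f_0(x)=T(\mathbf d\mid1,x),\qquad g_0(y)=L(1\mid\mathbf d,y).$$
By symmetry, the pattern contributes $(m)_j\,\mathbb Ef_0(X)g_0(Y)$ to CI.

Let $f,g$ be the averages of $f_0,g_0$ over the $j$ entries in $O$. They are $\Gamma$-invariant functions of the entries in $\Omega$, with values in $[0,1]$. Since $\mu$ is at most a constant multiple of $\mu_X\otimes\mu_Y$, we have $\mathbb Ef_0g_0=O(\mathbb Efg)$. It therefore suffices to prove
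$$\mathbb Ef(X)g(Y)\le m^{-j\alpha}n^{-\beta+o(1)}.\tag{7}$$

**Smoothing.** For $s\in[0,1]$, let $\bar f_s(x)$ be the expectation of $f$ after each non-root *row* of $x$ is resampled independently with probability $s$. Define $\bar g_s$ likewise by resampling non-root *columns*. Then resample individual entries: put $f_s=\mathsf N_s\bar f_s$ and $g_s=\mathsf N_s\bar g_s$. Let
$$F(s)=\mathbb Ef_s(X)g_s(Y),$$
so that $F(0)$ is the left side of (7).

Write $\mathbb E_R$ and $\mathbb E_C$ for averaging over one block. We claim that for $s>0$, pointwise in the remaining entries,
$$\mathbb E_Rf_s\le\frac1{s^j(m)_j},\qquad\mathbb E_Cg_s\le\frac1{sn}.\tag{8}$$
Let $D_0$ be any set of rows containing the roots. There are $(|D_0|)_j$ tuples with the given pattern and with values in $D_0$. Their teaching probabilities sum to at most $1$. By Definition 1, these probabilities become equal after averaging over all entries in the rows $D_0$. So that average of $f_0$ is at most $1/(|D_0|)_j$. Consequently,
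$$\mathbb E_R\bar f_s\le\sum_{i}\binom{m-j}i\frac{s^i(1-s)^{m-j-i}}{(i+j)_j}=\frac1{s^j(m)_j}\sum_i\binom m{i+j}s^{i+j}(1-s)^{m-j-i}\le\frac1{s^j(m)_j}.$$
The operator $\mathsf N_s$ commutes with $\mathbb E_R$ and preserves pointwise bounds. This proves the first half of (8). The second half is the same argument for columns, with one root.

**The bound after smoothing.** Fix $\varepsilon\in(0,1/4)$ and $K_0=\tau+2$. We claim that, uniformly in $s\in[\varepsilon,1]$,
$$F(s)\le m^{-j\alpha}n^{-\beta+o(1)}.\tag{9}$$
We may assume that $F(s)\ge n^{-K_0}$.

Under $P$, let $Z\sim\mu^\Omega$. Obtain $X'$ from $X$ and $Y'$ from $Y$ by independently resampling each entry with probability $s$. Put
$$\Lambda_e=(X'_e,Y'_e),\qquad\frac{dQ}{dP}=\frac{\bar f_s(X')\,\bar g_s(Y')}{F(s)}.$$
By Bayes' rule, $w(z\mid x',y')\ge s^2\mu_X(x')\mu_Y(y')\mu(z)$. So $Q$ is a noisy symmetric tilt with $\kappa=\frac12\varepsilon^2\min\mu_X\min\mu_Y$.

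Its $Z$-marginal has density $f_s(X)g_s(Y)/F(s)$. Hence
$$\Delta(Z)=\mathbb E_Q\log f_s+\mathbb E_Q\log g_s-\log F(s).$$
Applying (F1) conditionally and using (8) gives
$$\Delta(X_R\mid X_B,X_C)\ge\mathbb E_Q\log f_s+\log\big(s^j(m)_j\big),\qquad\Delta(Y_C\mid Y_R,Y_B)\ge\mathbb E_Q\log g_s+\log(sn).$$
Insert these three relations into Lemma C.5:
$$\log F(s)\le(1-\alpha)\mathbb E_Q\log f_s+(1-\beta)\mathbb E_Q\log g_s-\alpha\log\big(s^j(m)_j\big)-\beta\log(sn)+O(\sqrt{\log n}).$$
The first two terms are nonpositive because $f_s,g_s\le1$. This proves (9).

**Removing the smoothing.** For $E\subseteq\Omega$, let $\mathrm{row}(E)$ and $\mathrm{col}(E)$ count the non-root rows and columns that $E$ meets. Resampling any entry of $E$ annihilates the component $f^E$. So (F3) gives
$$F(s)=\sum_E(1-s)^{2|E|+\mathrm{row}(E)+\mathrm{col}(E)}\,\mathbb Ef^E(X)g^E(Y).$$
Let $N=\lceil K_0\log n/\log(1/\rho)\rceil$. The terms with $|E|\le N$ form a polynomial of degree at most $4N$. By (F3) and the Cauchy–Schwarz inequality, the other terms total at most $\rho^N\le n^{-K_0}$ in absolute value on $[0,1]$. Now (F4) and (9) give
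$$F(0)\le n^{-K_0}+\Big(\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^{4N}\Big(\max_{[\varepsilon,1]}F+n^{-K_0}\Big)\le m^{-j\alpha}n^{-\beta+O(\sqrt\varepsilon)+o(1)}.$$
The constant in $O(\sqrt\varepsilon)$ depends only on $\tau$ and $\rho$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (7), and with it Theorem 7. ∎

## D Remaining proofs

**Proof of Theorem 3 and Corollary 4.** Proposition 6 gives the lower bound and the convergence to $1$. By Theorem 7 and continuity,
$$\mathrm{CI}^*_k\le n^{-[\beta-(1-\alpha)\tau]+o(1)}$$
for all $\alpha,\beta\in(0,1)$ with $(1-\alpha)(1-\beta)\ge\theta^2\alpha\beta$.

If $\tau\le\theta^2$, take $\beta=1-\sqrt\alpha$ and let $\alpha\to0$. The bracket tends to $1-\tau$.

If $\theta^2<\tau<\theta^{-2}$, take
$$\alpha=\frac{1-\theta/\sqrt\tau}{1-\theta^2},\qquad\beta=\frac{1-\theta\sqrt\tau}{1-\theta^2}.$$
Then $1-\alpha=\theta\beta/\sqrt\tau$ and $1-\beta=\theta\alpha\sqrt\tau$. So the constraint holds with equality, and the bracket is $\beta(1-\theta\sqrt\tau)=\mathcal E_\theta(\tau)$.

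If $\tau\ge\theta^{-2}$, the upper bound is trivial. The corollary follows because $\mathcal E_\theta(\tau)>0$ exactly when $\tau\rho^6<1$. ∎

**Proof of Proposition 2.** Let $y^*>0$ be the largest value in $\mathcal Y$, and let $p=\mu_Y(y^*)$. Put $G=(Y/y^*)^{[\lambda]}$ and $G^0_{dh}=1_{\{Y_{dh}=y^*\}}$, so that $G^0\le G\le1$ for every $\lambda$. By Hoeffding's inequality and a union bound over $0/1$ vectors, the following hold outside a negligible event:

1. Every row and every column of $G^0$ has mean at least $p/2$.
2. For all $u\in[0,1]^m$ and $v\in[0,1]^n$, we have $\big|\sum u_d(G^0_{dh}-p)v_h\big|\le p^3mn/8$.

By property 1, a nonempty zero block of $G$ occupies at most a fraction $1-p/2$ of the rows and of the columns. If the two fractions summed to at least $1$, both would be at least $p/2$, contradicting property 2. So (F6) gives positive $u,v$ such that every row and column of $(u_dG_{dh}v_h)$ has mean $1$.

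Let $\bar u,\bar v$ be the means of $u,v$. Since $G\le1$, we have $v_h\ge1/\bar u$. Property 1 then gives $u_d\le2\bar u/p$, and symmetrically $v_h\le2\bar v/p$. By property 2,
$$1\ge\frac1{mn}\sum u_dG^0_{dh}v_h\ge\frac p2\,\bar u\bar v.$$
Hence $\max v/\min v\le2\bar u\bar v/p\le(2/p)^2$.

A round of Sinkhorn scaling acts on the column factors by a map that is monotone, homogeneous of degree one, and fixes $v$. It therefore preserves bounds of the form $c_1v\le v'\le c_2v$. Whether scaling begins with rows or with columns, the initial column factors are within a ratio $2/p$ of each other. All later ones are thus within a ratio $(2/p)^5$. Property 1 now gives $L(h\mid d,Y)\le(2/p)^6/n$ at every step and in the limit, which proves the claim. ∎

**Proof of Proposition 8.** Put $U_{dh}=\log X_{dh}/\sqrt{2\log n}$ and $V_{dh}=\log Y_{dh}/\sqrt{2\log n}$. These independent Gaussian pairs satisfy the LDP with rate $\sum J$ for $\theta=\rho$. The exponent calculation of Section B, with all data counted as consistent, gives the lower bound.

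For the upper bound, take $f_0,g_0$ as in Section C.4. Symmetry gives $\mathbb Ef_0\le1/(m)_j$ and $\mathbb Eg_0=1/n$. Both functions take values in $[0,1]$, so (F7) gives $\mathbb Ef_0g_0\le(m)_j^{-\alpha}n^{-\beta}$ whenever $(1-\alpha)(1-\beta)\ge\rho^2\alpha\beta$. Sum over patterns and optimize as in the proof of Theorem 3, with $\theta=\rho$. ∎
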